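# Statistical and computational shot thresholds in quantum linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum linear regression model learns an observable from training labels and from the outcome counts of an uncharacterized measurement. In dimension $d$, with order $d^2$ outcomes and training states, least squares needs order $d^2$ shots per state. We ask whether a better training rule can do with fewer. For Haar-random states and rank-one measurements, the answer depends on the computation allowed. Without a computational restriction, order $d$ shots per state are necessary and sufficient. With $d^{2-\delta}$ shots per state, however, every readout that is a polynomial of degree up to $c\,d^{\delta/14}$ in the counts learns a vanishing fraction of a Pauli target, however it uses the labels. To leading order, the best attainable fraction is the total number of shots divided by $d^4$, and a linear correlator attains it. Training therefore has a statistical–computational gap in the low-degree model, between $d^3$ and $d^4$ total shots.

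## I. Introduction

Quantum extreme learning machines and related models send an input state through a fixed device and fit a linear readout to the outcome frequencies [4]. The device need not be characterized, and each training state enters only through one number, its label. The experimental cost of training is the number of measurement shots.

*The resolution floor —* Lo Monaco et al. [1] solved ridge regression in this setting when the numbers of outcomes and training states are proportional to $d^2$. Their error profiles depend on the number $N$ of shots per state through $\alpha=N/[d(d+1)]$. For small $\alpha$, shot noise masks the spectrum of the probability matrix and the fit learns almost nothing.

*Can the floor be lowered? —* Regression uses only the fact that the probability matrix has rank at most $d^2$, which leaves order $d^4$ parameters. For pure states and rank-one effects, this matrix is also the entrywise squared modulus of an amplitude matrix of rank $d$, which has order $d^3$ parameters. It is natural to ask whether a learner who knows neither the states nor the measurement can exploit the amplitudes, and whether it can do so efficiently.

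*Two thresholds —* We prove that the amplitudes reduce the shot cost from $N\asymp d^2$ to $N\asymp d$, and no further. We also prove that low-degree polynomials cannot exploit them. Throughout the intermediate range, such polynomials do no better at leading order than correlating each outcome with the labels.

*Earlier work on shot noise —* The finite-shot bias of least squares was identified in [2]. Romancino et al. [3] remove it by using full descriptions of the training states. In our normalization, their error for 2-design measurements is still of order $d^4$ divided by the total number of shots. When the training states are known, finding each rank-one effect is a phase retrieval problem, for which spectral methods are well understood [10]. Here both factors of the amplitude matrix are unknown.

*Earlier work on computational barriers —* Low-degree lower bounds for estimation were introduced by Schramm and Wein [5], and we follow the dual-certificate strategy of Sohn and Wein [6]. Charlier polynomials were used for low-degree testing in [7]. The closest phenomenon we know of is in extensive-rank matrix denoising, where spectral estimators are conjectured to be optimal among efficient ones even for structured factors [8,9]. Those factors have independent entries. Ours are quadratic in the hidden vectors and are coupled by the normalization of the measurement, and the loss itself depends on the hidden measurement. The new ingredients are an explicit certificate for Poisson counts and a vertex-counting bound on its coefficients.

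Section II defines the problem, Sections III and IV describe the two thresholds, and Section V lists open questions. The Supplemental Material contains the exact statements and all proofs.

## II. Learning from labels and prediction error

*Measurement and training set —* The measurement has effects $\mu_a=V^\dagger|a\rangle\langle a|V$, $a=1,\dots,n$, where $V:\mathbb C^d\to\mathbb C^n$ is a Haar isometry. The training states $\rho_1,\dots,\rho_m$ are independent Haar pure states, and $P_{ai}=\operatorname{Tr}(\mu_a\rho_i)$. The target $O$ is a fixed traceless observable with $\operatorname{Tr}O^2=1$, and the labels $y_i=\operatorname{Tr}(O\rho_i)$ are exact. We call $O$ *Pauli-type* if $O=Z/\sqrt d$ with $Z^2=I$. This covers every nonidentity Pauli string.

The *proportional regime* is the limit $d\to\infty$ with
$$d^2/n\to\kappa\in(0,1),\qquad d^2/m\to\kappa'\in(0,1).$$

*Counts —* Each state receives a Poisson number of shots with mean $N\ge1$. Given the device and the states, the counts $Y_{ai}$ are then independent Poisson variables with means $\lambda_{ai}=NP_{ai}$.

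Ref. [1] uses a fixed number of shots. By discarding shots, either kind of record with parameter $2N$ produces the other kind with parameter $N$, except with probability $me^{-cN}$. For $N\gg\log m$, the two conventions are thus equivalent up to a factor of two, both statistically and for polynomial-time learning.

*Readouts and risk —* A readout is any function $w(Y,y)\in\mathbb R^n$. It has *degree $D$* if, for each fixed $y$, its entries are polynomials in $Y$ of total degree at most $D$. The dependence on $y$ is unrestricted. Its risk is
$$\mathcal R(w)=\mathbb E\,\Big\|\Big(\sum_aw_a\mu_a\Big)_0-O\Big\|_F^2,$$
where the subscript denotes the traceless part. The zero readout has risk one. The normalized ideal-test error of [1] is $\mathcal R$ plus a nonnegative contribution from the identity component, so our lower bounds apply to it as well.

*Benchmark —* In the proportional regime, the ridge risk of [1, Proposition F1] at fixed scaled penalty tends to one as $\alpha\to0$ and to zero as $\alpha\to\infty$.

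## III. Statistical threshold at order $d$ shots

**Theorem 1 (Statistical threshold, informal).** *In the proportional regime, for $N\ge2d$, some readout satisfies*
$$\mathcal R\le C\,\frac dN\log^2\frac Nd+o(1)$$
*for every target. For a Pauli-type target, every readout satisfies $\mathcal R\ge1-CN/d$.*

The precise statements are Theorems B1 and C1.

*Fitting amplitudes —* The readout searches a net of rank-$d$ amplitude matrices for one that explains the counts, and regresses the labels on the resulting probabilities. The phases are never recovered, because the net serves only to restrict the candidate probability matrices. The test variance stays bounded even at $n=m$, the location of the quantum peak of [1]. The search, however, involves $\exp[\Omega(d^3)]$ candidates.

*Why order $d$ shots are needed —* With $N\ll d$ shots, the record of a state carries little information about its label, even if the measurement is known. Correlating with the target requires order $d^2$ nats, whereas the training set supplies at most $CmN/d$.

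## IV. Computational threshold at order $d^2$ shots

**Theorem 2 (Low-degree threshold, informal).** *In the proportional regime, take a Pauli-type target and $N\le d^{2-\delta}$ with fixed $\delta>0$. For $1\le D\le c\,d^{\delta/14}$,*
$$\inf_{\deg w\le D}\mathcal R(w)=1-(1+o(1))\,\frac{Nm}{d^4}.$$
*The correlator $w_a=(n/d^2)\sum_iY_{ai}y_i$ attains this value.*

The precise statement is Theorem D1. Its lower bound holds for all $n,m\ge d^2$ and depends on the resources through the total number of shots $Nm$, apart from a negligible tail term. Spreading the same budget over polynomially many more states therefore does not help.

*Scope —* Degree-$D$ readouts include polynomial spectral filters of the count matrix and order $D$ steps of gradient descent on the ridge objective. Theorem 2 is unconditional as a statement about polynomials. For general efficient algorithms it is evidence of the kind discussed in [5,6] and not a proof, since the low-degree heuristic has known counterexamples [15].

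*Mechanism —* Regard $k$ detector clicks as the edges of a bipartite multigraph on outcomes and states, with $\nu$ vertices. Compute the optimal readout from each subset of these clicks, and take the alternating sum over subsets. This isolates what the $k$ clicks reveal only jointly. The squared norms of these sums bound what any polynomial can learn.

A genus bound shows that each vertex contributes a factor $1/d$ to the alternating sum. After squaring, this cancels the order $d^{2\nu}$ ways of placing the graph. What remains is the probability of the clicks, which is of order $(N/d^2)^k$. Single clicks therefore dominate when $N\ll d^2$.

## V. Conclusions and perspectives

The scale $N\asymp d^2$ that governs triple descent is not a statistical limit. Order $d$ shots per state already determine an accurate readout. Among low-degree rules, however, the exponent achieved by ridge regression cannot be improved.

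*Open questions —* We have not determined the constant in the statistical threshold or the best low-degree risk at fixed $N/d^2$. The exponent $1/14$ is not optimized. The lower bounds extend to every target for readouts that are linear in the labels (Appendix A), but for nonlinear use of the labels we have treated only Pauli-type targets.

---

# Supplemental Material

Appendix A fixes coordinates and bounds the frames. Appendices B and C prove the two halves of Theorem 1, and Appendix D proves Theorem 2.

## A. Conventions and preliminaries

*Coordinates —* Write $\langle A,B\rangle=\operatorname{Tr}(AB)$ and $\operatorname{tr}=\operatorname{Tr}/d$. Unsubscripted norms are Euclidean or Frobenius. Put
$$X_a=n\mu_a,\qquad \omega_a=\operatorname{tr}X_a,\qquad x_a=\frac{X_a-\omega_aI}{d},\qquad r_i=\rho_i-\frac Id,\qquad \xi_{ai}=nP_{ai}.$$
Let $\mathsf X$ and $\mathsf R$ have columns $x_a$ and $r_i$ in the $(d^2-1)$-dimensional space of traceless Hermitian operators. Then
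$$\sum_ax_a=0,\qquad \|x_a\|^2=(1-1/d)\,\omega_a^2,\qquad \xi=d\,\mathsf X^T\mathsf R+\omega\mathbf 1^T.\tag{A1}$$
Since $d\omega_a/n\sim\mathrm{Beta}(d,n-d)$, we have $\mathbb E\omega_a=1$, $\operatorname{Var}\omega_a\le1/d$ and $\mathbb E\omega_a^3=1+O(1/d)$. Since $\xi_{ai}/n\sim\mathrm{Beta}(1,n-1)$, we have $\mathbb P(\xi_{ai}>u)\le e^{-u/2}$.

With rescaled weights $v=(d/n)w$, the risk is $\mathcal R=\mathbb E\|\mathsf Xv-O\|^2$. In statements about the proportional regime, the constants $c,C$ may depend on $\kappa,\kappa'$, and $d$ is sufficiently large. Elsewhere the constants are absolute.

*Rotating the target —* Conjugating the effects, the states and the target by one unitary changes neither the data nor the error. We may therefore replace $O$ by $U^\dagger OU$, with $U$ Haar and independent of the effects and the states. This random target has second moment $I/(d^2-1)$ on the traceless space. A readout $v=\mathsf K(Y)y$ that is linear in the labels thus has the target-independent risk
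$$\mathcal R=\frac{\mathbb E\|\mathsf X\mathsf K\mathsf R^T-I\|^2}{d^2-1}.\tag{A2}$$
For such readouts and even $d$, lower bounds for Pauli-type targets hold for all targets.

**Lemma A1 (Upper frame bounds).** *In the proportional regime, with probability at least $1-Ce^{-cd}$, we have $\|\mathsf X\|_{\rm op},\|\mathsf R\|_{\rm op}\le C$ and $\omega_a\in[1/2,2]$ for all $a$.*

*Proof.* We use the following result of [16]. Let $z_1,\dots,z_k\in\mathbb R^p$, $k\ge p$, be independent and isotropic, with uniformly subexponential marginals. Suppose $\max_j\|z_j\|\le C\sqrt p$ with probability at least $1-e^{-\sqrt p}$. Then $\|\sum_jz_jz_j^T\|_{\rm op}\le C'k$ with probability at least $1-2e^{-c\sqrt p}$. By the Hanson–Wright inequality, this applies with $p=d^2$ to $z=gg^\dagger-I$, where $g\in\mathbb C^d$ is standard Gaussian.

Write $X_a=S^{-1/2}g_ag_a^\dagger S^{-1/2}$ with $S=n^{-1}\sum_ag_ag_a^\dagger$. For traceless $A$, put $A'=S^{-1/2}AS^{-1/2}$. The numbers $d\langle x_a,A\rangle=g_a^\dagger A'g_a$ sum to zero, so subtracting $\operatorname{Tr}A'$ from each cannot decrease their sum of squares. Hence
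$$d^2\|\mathsf X^TA\|^2\le\sum_a\langle z_a,A'\rangle^2\le Cd^2\|S^{-1}\|_{\rm op}^2\|A\|^2.$$
For the states, write $\rho_i=g_ig_i^\dagger/\|g_i\|^2$ with fresh Gaussian vectors, so that $\langle r_i,A\rangle=\langle z_i,A\rangle/\|g_i\|^2$. Finally, $\|S-I\|_{\rm op}\le0.1$ and all $\|g\|^2/d$ lie in $[0.9,1.1]$, except with probability $Ce^{-cd}$. ∎

Both frame norms and all $\omega_a$ are always bounded by a polynomial in $d$. The exceptional event is therefore negligible in the expectations below.

## B. A readout that needs order $d$ shots

**Theorem B1.** *In the proportional regime, let $\ell=N/d\ge2$. There is a readout, linear in the labels, with $\mathcal R\le C\ell^{-1}\log^2\ell+o(1)$ for every target. Its expected single-shot test variance is at most $C$. Its identity component adds $O(1/d)$ to the normalized ideal-test error.*

We first prove a special case of Birgé's selection theorem [11], using his tests.

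**Lemma B1 (Selection among Poisson intensities).** *Let $Y_j\sim\mathrm{Poisson}(s_j^2)$ be independent, with $s_j\ge0$, and let $\mathcal N$ be a finite set of nonnegative vectors. Some estimator $\hat u\in\mathcal N$ satisfies*
$$\mathbb E\|\hat u-s\|^2\le C\Big(\min_{u\in\mathcal N}\|u-s\|^2+\log|\mathcal N|+1\Big).$$

*Proof. Pairwise tests —* For $u,u'\in\mathcal N$, put $h=(u'-u)/3$, $p=u+h$ and $q=u+2h$. Ignore coordinates where $u$ and $u'$ both vanish. Say that $u'$ beats $u$ if the likelihood under intensities $q_j^2$ is at least that under $p_j^2$. In every pair, at least one member beats the other. Markov's inequality for the square root of the likelihood ratio gives
$$\log\mathbb P(u'\text{ beats }u)\le\sum_j\Big[2(s_j-p_j)h_j+(s_j-p_j)^2\frac{h_j}{p_j}-\frac{h_j^2}2\Big]\le\|s-u\|^2-\frac{\|u-u'\|^2}6,$$
where we used $h_j\le p_j$ and $p-h=u$.

*Selection —* Let $\Delta(u)$ be the largest distance from $u$ to a candidate that beats it, and let $\hat u$ minimize $\Delta$. If $u_*$ is the candidate closest to $s$, then $\|\hat u-u_*\|\le\max\{\Delta(\hat u),\Delta(u_*)\}=\Delta(u_*)$. A union bound gives $\mathbb P(\Delta(u_*)^2>z)\le|\mathcal N|\exp(\|s-u_*\|^2-z/6)$. Integrating the minimum of this bound and one proves the claim. ∎

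*Proof of Theorem B1. Denoising —* Let $\Psi$ have the training state vectors as columns. The matrix $A=V\Psi/\sqrt m$ has unit norm and rank at most $d$, and $\sqrt{\lambda_{ai}}=\sqrt{Nm}\,|A_{ai}|$. Stacking its real and imaginary parts gives a real $2n\times m$ matrix of rank at most $2d$. By [17, Lemma 3.1], such unit-norm matrices have a $\delta$-net of size $(9/\delta)^{2d(2n+m+1)}$.

Take $\delta^2=1/\ell$. Apply Lemma B1 to the entrywise moduli of the corresponding complex matrices, multiplied by $\sqrt{Nm}$. This gives
$$\mathbb E\|\hat u-\sqrt\lambda\|^2\le CNm\,\ell^{-1}\log\ell.$$
Put $H=2\log\ell$ and $\hat\xi_{ai}=\min\{n\hat u_{ai}^2/N,H\}$. Then
$$|\hat\xi_{ai}-\xi_{ai}|\le2\sqrt{Hn/N}\,\big|\hat u_{ai}-\sqrt{\lambda_{ai}}\big|+(\xi_{ai}-H)_+,$$
and $\mathbb E(\xi_{ai}-H)_+^2\le8/\ell$. Set $B=\mathsf X^T\mathsf R$ and $\hat B_{ai}=(\hat\xi_{ai}-1)/d$. By (A1),
$$\mathbb E\|\hat B-B\|^2\le Cd^2\big(\ell^{-1}\log^2\ell+1/d\big).\tag{B1}$$

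*Stable inversion —* Almost surely $\mathsf X$ and $\mathsf R$ have rank $d^2-1$, so $\mathsf X(B^T)^+\mathsf R^T=I$. The spectra of $(d^2/n)\mathsf X\mathsf X^T$ and $(d^2/m)\mathsf R\mathsf R^T$ converge in probability to Marchenko–Pastur laws with ratios $\kappa$ and $\kappa'$ [1, Lemmas B1 and B3, Theorem B1]. These laws are supported away from zero. Apply Weyl's inequality to $B^+=\mathsf R^+(\mathsf X^T)^+$. It shows that all but $o_{\mathbb P}(d^2)$ nonzero singular values of $B$ exceed some $s_0(\kappa,\kappa')>0$.

Let $f(s)=\min\{s/s_0^2,1/s\}$ act on singular values, and define
$$v=f(\hat B)\,y.$$
The matrix $\mathsf Xf(B)\mathsf R^T-I$ has rank $o_{\mathbb P}(d^2)$. It has bounded operator norm on the event of Lemma A1, so its expected squared norm is $o(d^2)$. The odd extension of $f$ is $s_0^{-2}$-Lipschitz, and Hermitian dilation gives $\|f(\hat B)-f(B)\|\le s_0^{-2}\|\hat B-B\|$. Equations (A2) and (B1) now give the risk bound.

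*Test variance and identity component —* Subtract the mean from $v$, which leaves $\mathsf Xv$ unchanged. The single-shot variance, averaged over Haar test states, is at most $(n/d^2)\sum_a\omega_av_a^2$. Its expectation is bounded because $\|v\|\le\|\mathsf R\|_{\rm op}/s_0$.

The identity component contributes $(1+1/d)\,\mathbb E[(\omega-\mathbf 1)^Tv]^2$. After averaging over the rotated target, this is at most $Cd^{-2}\,\mathbb E\|\omega-\mathbf 1\|^2+Ce^{-cd}=O(1/d)$. ∎

## C. Order $d$ shots are necessary

For a Pauli-type target, put $\zeta_i=\sqrt d\,y_i=\operatorname{Tr}(Z\rho_i)$. Given its label, a training vector has the form
$$\psi=\sqrt{(1+\zeta)/2}\;\psi_++\sqrt{(1-\zeta)/2}\;\psi_-,\tag{C1}$$
where $\psi_\pm$ are independent uniform unit vectors in the two eigenspaces of $Z$. Since $(1+\zeta)/2\sim\mathrm{Beta}(d/2,d/2)$, we have $\mathbb E\zeta^2=1/(d+1)$ and $\mathbb P(|\zeta|>u)\le2e^{-cdu^2}$.

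**Theorem C1.** *In the proportional regime, for a Pauli-type target, every readout has $\mathcal R\ge1-CN/d$.*

*Proof.* By enlarging $C$, we may assume $N\le cd$ for a small constant $c$.

*Correlation requires information —* Rotate the target by an independent Haar unitary $U$. Let $\hat F=\mathsf Xv/\|\mathsf Xv\|$, or zero if $\mathsf Xv=0$. This is a function of $(V,Y,y)$, and $\mathcal R\ge1-\mathbb E\langle\hat F,U^\dagger OU\rangle^2$.

For fixed $\hat F$, the inner product has mean zero and is $2/\sqrt d$-Lipschitz in $U$. An $L$-Lipschitz function on $U(d)$ deviates from its mean by $u$ with probability at most $2e^{-du^2/12L^2}$ [18]. Hence $\mathbb E_U\exp(cd^2\langle\hat F,U^\dagger OU\rangle^2)\le2$. The Donsker–Varadhan inequality gives
$$cd^2(1-\mathcal R)\le I(U;Y,y\mid V)+\log2.\tag{C2}$$

*Information in one record —* Given $(U,V)$, the $m$ labeled records are independent, and the law of a label does not depend on $(U,V)$. Compare each record with independent Poisson counts of means $N\bar p_a$, where $\bar p_a=\omega_a/n$. Bounding relative entropy by $\log(1+\chi^2)$ gives
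$$I(U;Y,y\mid V)\le m\,\mathbb E\log\mathbb E_{\rho,\rho'}\exp\Big[N\sum_a\frac{(p_a-\bar p_a)(p'_a-\bar p_a)}{\bar p_a}\Big].$$
Here $\rho,\rho'$ are conditionally independent states with the same label, and $p,p'$ are their outcome probabilities. The exponent equals $N\langle\rho,A\rangle$, where
$$A=\frac{d^2}n\sum_a\frac{\langle x_a,\rho'\rangle}{\omega_a}\,x_a.$$
This operator is traceless, and $\|A\|\le C$ when $V$ satisfies the bounds of Lemma A1.

Multiply $\psi_\pm$ in (C1) by independent radii to form a standard Gaussian vector $g$. Then $\psi^\dagger A\psi=\mathbb E[g^\dagger\tilde Ag\mid\psi_\pm]$, where $\tilde A$ is obtained by multiplying each of the four blocks of $A$ by a factor of size at most $C/d$. Taking expectations gives $|\operatorname{Tr}\tilde A|\le|\zeta|\,\|A\|/\sqrt d$. Since $N\|\tilde A\|\le1/2$, Jensen's inequality yields
$$\mathbb E_\rho\, e^{N\langle\rho,A\rangle}\le\det(I-N\tilde A)^{-1}\le\exp\big(CN|\zeta|/\sqrt d+CN^2/d^2\big).$$
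For exceptional $V$, the exponent is at most $Nd$, because $p_a\le d\bar p_a$. Thus $I(U;Y,y\mid V)\le CmN/d$, and (C2) completes the proof. ∎

## D. Low-degree readouts

**Theorem D1.** *Let $n,m\ge d^2$, let the target be Pauli-type, and put $\varepsilon=Nm/d^4$. There are absolute constants $c,C>0$ such that, if*
$$1\le D\le c\min\{d^{1/3},\varepsilon^{-1/14}\},$$
*then every degree-$D$ readout satisfies*
$$\mathcal R\ge1-\varepsilon-C\varepsilon(\varepsilon+1/d)-2m\exp(-cd^{1/3}).$$
*In the proportional regime, $v=Yy/d$ has risk $1-\varepsilon+O(\varepsilon^2+\varepsilon/d)$.*

In Sections D.1–D.3, all expectations are conditional on the labels.

### D.1 A certificate built from few-click readouts

Let $\mathcal H$ be the space of random operators $\sum_ac_ax_a$ with deterministic coefficients. For a multi-index $\alpha\in\mathbb N^{n\times m}$, let $u_\alpha\in\mathcal H$ minimize $\mathbb E[\lambda^\alpha\|u-O\|^2]$. The minimizer is unique, because $\lambda^\alpha>0$ almost surely. It is the best readout under the prior reweighted by the clicks $\alpha$. Define
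$$\hat u_\beta=\sum_{\alpha\le\beta}(-1)^{|\beta|-|\alpha|}\binom\beta\alpha u_\alpha,\qquad\text{so that}\qquad u_\alpha=\sum_{\beta\le\alpha}\binom\alpha\beta\hat u_\beta.$$

**Lemma D1 (Poisson certificate).** *Every degree-$D$ readout satisfies*
$$\mathbb E\|\mathsf Xv-O\|^2\ge1-\sum_{|\beta|\le D}\frac{\mathbb E[\lambda^\beta\|\hat u_\beta\|^2]}{\beta!}.\tag{D1}$$

*Proof.* Expand in falling factorials, $\mathsf Xv=\sum_{|\alpha|\le D}(Y)_\alpha f_\alpha$ with $f_\alpha\in\mathcal H$. Let $C_\beta$ be the product of monic Charlier polynomials in $Y$ with parameters $\lambda$. Given the device and the states,
$$\mathbb E\,(Y)_\alpha=\lambda^\alpha,\qquad \mathbb E\,C_\beta C_{\beta'}=\delta_{\beta\beta'}\,\beta!\,\lambda^\beta,\qquad \mathbb E\,(Y)_\alpha C_\beta=\beta!\binom\alpha\beta\lambda^\alpha.$$
Put $\mathcal U=\sum_{|\beta|\le D}C_\beta\hat u_\beta/\beta!$. The normal equations for $u_\alpha$ give
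$$\mathbb E\langle\mathsf Xv,\mathcal U\rangle=\sum_\alpha\mathbb E[\lambda^\alpha\langle f_\alpha,u_\alpha\rangle]=\sum_\alpha\mathbb E[\lambda^\alpha\langle f_\alpha,O\rangle]=\mathbb E\langle\mathsf Xv,O\rangle.$$
Hence $\mathbb E\|\mathsf Xv-O\|^2=\mathbb E\|\mathsf Xv-\mathcal U\|^2+1-\mathbb E\|\mathcal U\|^2$. By orthogonality, $\mathbb E\|\mathcal U\|^2$ is the sum in (D1). ∎

*Reduction to a small linear system —* Fix $\beta$ with $1\le|\beta|=k\le D$. List its clicks as a set $E$ of $k$ edges joining outcomes to states, with parallel edges kept distinct. For $S\subseteq E$, let $\partial S$ be its vertex set and $S!$ the product of the factorials of its edge multiplicities. Put
$$\xi_S=\prod_{e\in S}\xi_e,\qquad M(S)=\mathbb E\,\xi_S,\qquad \langle F\rangle_S=\frac{\mathbb E[F\xi_S]}{M(S)}.$$
With $t=1/d$, write
$$\Gamma_{ab}=\langle x_a,x_b\rangle=t\operatorname{tr}(X_aX_b)-t\operatorname{tr}X_a\operatorname{tr}X_b.$$
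For outcomes $a,b\in\partial E$, define
$$G_{ab}(S)=\langle\Gamma_{ab}\rangle_S,\qquad h_a(S)=\langle\operatorname{tr}(X_aZ)\rangle_S,\qquad K(S)=G(S)^{-1}h(S).$$
Lemma D3 will show that the inverse exists.

The operator $u=d^{-1/2}\sum_aK_a(S)x_a$ satisfies the normal equation $\mathbb E[\xi_S\langle x_b,u-O\rangle]=0$ for every outcome $b\in\partial E$. For the other outcomes, these expectations are equal by exchangeability. They sum to zero by (A1), so they vanish too. Thus $u$ is the minimizer for the clicks $S$, and
$$\hat u_\beta=d^{-1/2}\sum_a\hat K_a(E)\,x_a,\qquad \hat K_a(E)=\sum_{S\subseteq E}(-1)^{k-|S|}K_a(S).\tag{D2}$$

### D.2 Expansion in the inverse dimension

*Moment formulas —* Put $X_i=d\rho_i$, so that $\xi_{ai}=\operatorname{tr}(X_aX_i)$. Let $W$ be a product of $r$ traces of the forms $\operatorname{tr}(X_aX_i)$, $\operatorname{tr}(X_aX_b)$, $\operatorname{tr}X_a$ and $\operatorname{tr}(X_aZ)$. Number the $L$ occurrences of the matrices $X$ and call them *positions*. Each position belongs to a vertex, either an outcome or a state. Subproducts inherit the order of the positions.

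For the outcome positions, the Weingarten formula in Jucys–Murphy form [12,13], valid for $L\le n$, reads
$$\mathbb E\bigotimes_pX_{a_p}=\prod_p\Big(1+\frac1n\sum_{q<p}(q\,p)\Big)^{-1}\sum_{\pi:\;a_{\pi(p)}=a_p\ \forall p}\pi.$$
Here permutations act on the tensor factors. For the $j$ positions of a state $i$, we have
$$\mathbb E\,X_i^{\otimes j}=\Big(\sum_{\pi\in S_j}\pi\Big)\prod_p\frac{1+\zeta_iZ_p}{1+t\sum_{q<p}(1+Z_qZ_p)}.$$
To check this, compare (C1) with a Gaussian vector, whose $j$th moment is $\sum_\pi\pi$. On the subspace with $j_\pm$ factors in the $\pm$ eigenspace, the ratio of the two moments is $\prod_\pm[(1\pm\zeta_i)/2]^{j_\pm}/(d/2)^{\overline{j_\pm}}$, where the bar denotes a rising factorial. Multiplying by $d^j$ gives the displayed product.

*Diagrams —* Write $1/n=\vartheta t^2$, where $\vartheta=d^2/n\le1$, and expand all denominators. Each resulting term is a *diagram*, specified by:

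1. a permutation $\pi$ of the positions that preserves vertices;
2. for each outcome position, a finite sequence of *transpositions* with earlier outcome positions, each of weight $-\vartheta t^2$;
3. for each state position $p$, a finite sequence of *links* to earlier positions $q$ of the same state, each of weight $-t$ and carrying either $1$ or $Z_qZ_p$;
4. a set of *marked* state positions, each of weight $\zeta_i$ and carrying $Z_p$.

Let $\sigma$ be the ordered product of the transpositions, and let $\gamma$ swap the positions within each two-position trace. The value of the diagram is the product of its weights times
$$t^{\,r-\operatorname{cyc}(\gamma\sigma\pi)},$$
provided each cycle of $\gamma\sigma\pi$ carries an even number of factors $Z$, including any in $W$. Otherwise its value is zero.

We now hold $\vartheta$ and the labels fixed and treat $t$ as a complex variable, in the spirit of [14]. Let $\mathcal M[W](t)$ be the sum over diagrams, extended linearly in $W$. Each power of $t$ receives finitely many terms, and $\mathcal M[W](1/d)=\mathbb EW$ when $2L<d$. Replacing expectations by $\mathcal M$ makes $M,G,h,K$ functions of $t$.

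Call a diagram *connected* if $\gamma$, $\pi$, the transpositions and the links together connect all its positions. Both the choice of a diagram and its value factorize over connected components.

**Lemma D2 (Order of a connected diagram).** *A connected diagram with $\nu$ distinct vertices and $r_1$ one-position traces has order at least $\nu-2+r_1$ in $t$.*

*Proof.* We use the Riemann–Hurwitz inequality [19]: if permutations of $L$ points generate a transitive group and multiply to the identity, then the sum of $L-\operatorname{cyc}$ over them is at least $2L-2$.

Suppose first that $\gamma$, $\pi$ and the $j$ transpositions act transitively. Apply the inequality to them and $(\gamma\sigma\pi)^{-1}$. Since $\operatorname{cyc}\gamma=r$ and $L=2r-r_1$,
$$r-\operatorname{cyc}(\gamma\sigma\pi)+j\ge r_1+\operatorname{cyc}\pi-2\ge r_1+\nu-2.$$
In general there are $s$ orbits, with $\nu_1,\dots,\nu_s$ vertices. Connectedness requires at least $s-1$ links. Linked orbits share a vertex, so $\sum_l\nu_l\ge\nu+s-1$. The order is therefore at least
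$$r_1+\sum_l(\nu_l-2)+(s-1)\ge r_1+\nu-2.\qquad∎$$

*Components attached to an observable —* Let $\mathcal C(F;T)$ be the sum over those diagrams of $F\xi_T$ in which every component meets $F$. Factorization gives
$$\mathcal M[F\xi_S]=\sum_{T\subseteq S}\mathcal C(F;T)\,M(S\setminus T).\tag{D3}$$
Let $R$ be the vertex set of $F$. By Lemma D2,
$$\operatorname{ord}\mathcal C(F;T)\ge\begin{cases}|R\cup\partial T|-2,&F=\xi_e,\\ |R\cup\partial T|-1,&F=\Gamma_{ab}\text{ or }\operatorname{tr}(X_aZ).\end{cases}\tag{D4}$$
The only case with two components is $t\operatorname{tr}X_a\operatorname{tr}X_b$, where the order is at least $1+(\nu_1-1)+(\nu_2-1)$. In particular, these moments and $M(S)$ contain no negative powers of $t$. Moreover, $\mathcal M[\Gamma_{ab}\xi_S]$ vanishes at $t=0$ when $a\ne b$.

### D.3 Size of the alternating sums

We show that $\hat K_a(E)$ is bounded on a disc and vanishes to high order at its center. Let $\zeta_*$ be the largest $|\zeta_i|$ among the states in $\partial E$, and fix a large absolute integer $C_0$.

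**Lemma D3 (Bounds on a disc).** *Suppose $\zeta_*\le1/(C_0k)$, and let $S\subseteq E$. On the disc $|t|\le1/(30C_0k^3)$, the matrix $G(S)$ is invertible, $K(S)$ is analytic, and*
$$|M(S)-S!|\le0.21\,S!,\qquad|G_{ab}(S)|\le3,\qquad|K_a(S)|\le Ck\zeta_*.$$
*Moreover, $G_{aa}(S)\ge0.7$ at $t=0$.*

*Proof. Comparison with Gaussian moments —* Work first on the larger disc $|t|\le t_0=1/(C_0k^2)$, and note that $L\le2k+2$. For $W$ containing no $Z$, let
$$g[W](t)=\sum_\pi t^{\,r-\operatorname{cyc}(\gamma\pi)}$$
be the sum of the diagrams without transpositions, links or marks. A transposition changes the number of cycles by one, so together with its weight it contributes a factor of modulus at most $|t|$. For fixed $\pi$, the sum of the moduli of all values is thus at most $|t|^{r-\operatorname{cyc}(\gamma\pi)}$ times
$$(1-2L|t|)^{-L}(1+\zeta_*)^L\le1.1.$$
Consequently,
$$|\mathcal M[W](t)-g[W](t)|\le0.1\,g[W](|t|).\tag{D5}$$

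*Denominator —* We have $g[\xi_S]=\sum_{\pi_1,\pi_2}t^{|S|-\operatorname{cyc}(\pi_1\pi_2)}$. Here $\pi_1$ and $\pi_2$ are permutations of $S$ that preserve outcomes and states, respectively. Each product $\pi_1\pi_2$ occurs at most $S!$ times, and the identity occurs exactly $S!$ times. Hence
$$g[\xi_S](0)=S!,\qquad g[\xi_S](t_0)\le S!\prod_{j<k}(1+jt_0)\le1.1\,S!.$$
Together with (D5), this gives the bound on $M(S)$.

*Numerators —* At $t=1/d'$ with $d'$ a positive integer, Wick's formula identifies $g[W]$ with the expectation of $W$ when each vertex carries the outer product of an independent standard Gaussian vector in $\mathbb C^{d'}$. In that model, radius and direction are independent. Inserting $\operatorname{tr}X_a$ therefore multiplies the expectation by $1+jt$, where $j$ counts the other occurrences of $X_a$. Also,
$$0\le t\operatorname{tr}(X_aX_b)\le\operatorname{tr}X_a\operatorname{tr}X_b,$$
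with equality on the right for $a=b$.

It follows that $t\,g[\operatorname{tr}(X_aX_b)\xi_S]$, $g[\operatorname{tr}X_a\operatorname{tr}X_b\,\xi_S]$ and $g[\operatorname{tr}X_a\,\xi_S]$ are at most $1.2\,S!$ at $t_0$. They are polynomials with nonnegative coefficients, so the same bound holds on the disc. For $a=b$, the first has constant term $S!$. By (D5), $|G_{ab}|\le3$ on the disc, and $G_{aa}\ge0.9/1.21>0.7$ at zero.

A nonzero diagram of $\operatorname{tr}(X_aZ)\xi_S$ has an even total number of factors $Z$, so it contains a mark. The factor $(1+\zeta_*)^L$ above can then be replaced by $(1+\zeta_*)^L-1$. This gives $|h_a|\le Ck\zeta_*$.

*Inversion —* At $t=0$, the matrix $G$ is diagonal. By the Schwarz lemma, each entry differs from its value at zero by at most $6|t|/t_0$. There are at most $k$ entries in a row. For $|t|\le t_0/(30k)$, the matrix is therefore diagonally dominant with margin $0.5$, which proves the bound on $K$. ∎

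**Lemma D4 (One power of $t$ per vertex).** *Under the same assumption, $\hat K_a(E)$ vanishes at $t=0$ to order at least $|\partial E|-1$.*

*Proof. A family of rings —* Every function $f:2^E\to\mathbb R[[t]]$ has a unique expansion $f(S)=\sum_{T\subseteq S}\hat f(T)$. For a set $R$ of vertices, let
$$\mathcal A_R=\{f:\ \operatorname{ord}\hat f(T)\ge|\partial T\setminus R|\text{ for all }T\subseteq E\}.$$
This is a ring, because $\widehat{fg}(T)=\sum_{T_1\cup T_2=T}\hat f(T_1)\hat g(T_2)$. It contains the constants $\mathbb R[[t]]$ and is closed under coefficientwise limits. Directly from the definition,
$$\mathbf 1[T\subseteq S]\in\mathcal A_{\partial T},\qquad t^{|R'\setminus R|}\mathcal A_{R'}\subseteq\mathcal A_R.\tag{D6}$$
If $f\in\mathcal A_R$ and every $f(S)$ has nonzero constant term, then $1/f\in\mathcal A_R$. Indeed, the identity $\prod_{S'}(f-f(S'))=0$ expresses $1/f$ as a polynomial in $f$ with coefficients in $\mathbb R[[t]]$.

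*Ratios of moments —* We claim that, for every $T\subseteq E$,
$$Q_T(S):=\frac{M(S\setminus T)}{M(S)}\in\mathcal A_{\partial T}.$$
We use induction on $|E|$, with a recursion of Kirkwood–Salsburg type. The claim is trivial for $T=\emptyset$. Fix $e\in E$. For $S\subseteq E\setminus e$, (D3) gives
$$\frac{M(S\cup e)}{M(S)}=\sum_{T\subseteq E\setminus e}\mathcal C(\xi_e;T)\,\mathbf 1[T\subseteq S]\,Q_T(S).$$
By (D4), $\operatorname{ord}\mathcal C(\xi_e;T)\ge|\partial T\setminus\partial e|$. The induction hypothesis and (D6) put this ratio in $\mathcal A_{\partial e}$ on the ground set $E\setminus e$. Its constant terms are nonzero by Lemma D3, so its reciprocal lies in the same ring.

Extending a function to $2^E$ by $S\mapsto f(S\setminus e)$ preserves membership in each $\mathcal A_R$. Thus
$$Q_e(S)=1+\mathbf 1[e\in S]\Big(\frac{M(S\setminus e)}{M(S\cup e)}-1\Big)\in\mathcal A_{\partial e}.$$
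For $e\in T$, the identity $Q_T(S)=Q_e(S)\,Q_{T\setminus e}(S\setminus e)$ completes the induction.

*The linear system —* Divide (D3) by $M(S)$ and use (D4) and (D6). This gives
$$h_a,\ G_{aa}\in\mathcal A_{\{a\}},\qquad G_{ab}\in t\,\mathcal A_{\{a,b\}}\quad(a\ne b).$$
Starting from zero, iterate
$$K_a\leftarrow G_{aa}^{-1}\Big(h_a-\sum_{b\ne a}G_{ab}K_b\Big).$$
Every iterate has $K_a\in\mathcal A_{\{a\}}$, since $t\,\mathcal A_{\{a,b\}}\mathcal A_{\{b\}}\subseteq\mathcal A_{\{a\}}$. The off-diagonal entries are divisible by $t$, so the iteration converges coefficientwise to the Taylor series of $K$. Hence $K_a\in\mathcal A_{\{a\}}$, and the case $T=E$ of the definition is the assertion. ∎

Write $\nu=|\partial E|$. Lemmas D3 and D4 and the Schwarz lemma give, at the physical value $t=1/d$,
$$|\hat K_a(E)|\le2^kCk\,\zeta_*\Big(\frac{30C_0k^3}d\Big)^{\nu-1},\tag{D7}$$
provided $d\ge30C_0k^3$.

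### D.4 Proof of Theorem D1

We now average over the labels. Let $\mathcal G$ be the event $\max_i|\zeta_i|\le1/(C_0D)$. Since $D\le cd^{1/3}$, it fails with probability at most $2m\exp(-cd^{1/3})$. We use (D1) on $\mathcal G$, and nonnegativity of the conditional risk on its complement.

*Zero or one click —* Since $\mathbb Ex_a=0$, we have $u_0=0$. The identity $\mathbb EX_a^{\otimes2}=\frac n{n+1}(I+\mathrm{swap})$, unitary invariance and (A1) give
$$\mathbb E[\xi_{ai}\langle x_a,O\rangle\mid\rho_i]=\frac n{n+1}\frac{y_i}d,\qquad \mathbb E[\xi_{ai}\|x_a\|^2\mid\rho_i]=(1-1/d)\,\mathbb E\omega_a^3=1+O(1/d).\tag{D8}$$
The click $(a,i)$ therefore contributes $(N/n)(y_i^2/d^2)(1+O(1/d))$ to (D1). Since $\mathbb Ey_i^2=1/[d(d+1)]$, all single clicks together contribute at most $\varepsilon(1+C/d)$ on average.

*Two or more clicks —* Let $\beta$ have $k\ge2$ clicks and $\nu\le2k$ vertices. By (D2), its term in (D1) is
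$$\Big(\frac Nn\Big)^k\,\frac{M(E)}{E!}\,\frac{\hat K(E)^TG(E)\hat K(E)}d.$$
Use Lemma D3, (D7) and $\mathbb E\zeta_*^2\le k/d$. The expectation of this term on $\mathcal G$ is then at most
$$(Ck^{12})^k\,(N/n)^k\,d^{-2\nu}.$$
At most $n^{\nu_1}m^{\nu_2}k^{2k}$ multi-indices have $k$ clicks, $\nu_1$ outcomes and $\nu_2$ states. Because $\nu_1,\nu_2\le k$ and $n,m\ge d^2$,
$$\Big(\frac Nn\Big)^k\Big(\frac n{d^2}\Big)^{\nu_1}\Big(\frac m{d^2}\Big)^{\nu_2}\le\varepsilon^k.$$
For $c$ small enough, the assumption on $D$ gives $CD^{14}\varepsilon\le1/2$. All terms with $k\ge2$ then sum to at most
$$\sum_{k=2}^D(Ck^{14}\varepsilon)^k\le\sum_{k\ge2}(Ck^{14}\varepsilon)^2\,2^{2-k}\le C'\varepsilon^2.$$
This proves the lower bound.

*The correlator —* Take $v=Yy/d$ in the proportional regime. By (D8), $\mathbb E\langle\mathsf Xv,O\rangle=\varepsilon(1+O(1/d))$. Also by (D8), the Poisson variance contributes
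$$d^{-2}\sum_{a,i}\mathbb E[\lambda_{ai}y_i^2\|x_a\|^2]=\varepsilon(1+O(1/d))$$
to $\mathbb E\|\mathsf Xv\|^2$. By (A1), the mean of $\mathsf Xv$ given the device and the states is
$$\frac Nn\Big[\mathsf X\mathsf X^T\mathsf R\mathsf R^TO+\frac1d\,\mathsf X(\omega-\mathbf 1)\sum_iy_i\Big].$$
The expected squared norm of the bracket is bounded. This follows from Lemma A1, the independence of $\omega$ and $y$, and the bounds $\mathbb E\|\omega-\mathbf 1\|^2\le n/d$ and $\mathbb E(\sum_iy_i)^2\le m/d^2$. Since $N/n\le\varepsilon$, the mean contributes $O(\varepsilon^2)$. Hence
$$\mathcal R=1-2\varepsilon+\varepsilon+O(\varepsilon^2+\varepsilon/d).\qquad∎$$
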